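\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}

\title{The Stability Limit of Tabular Self-correcting DQN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-correcting DQN (ScDQN) counters the \emph{maximization bias} by selecting actions with an extrapolation, of strength $\beta$, from the target network through the online network. It was proposed without a convergence guarantee, and the choice of $\beta$ was left open. We study both questions for lookup tables, with Robbins--Monro steps that are equal in expectation across entries, as under uniform replay. For constant $\beta$, we prove that ScDQN converges on every finite MDP with discount $\gamma$, for every schedule of target copies, if and only if $\beta\gamma(2-\gamma)\le1$. At $\gamma=0.99$ the limit is $\beta\approx1.0001$, whereas the recommended values are 2 to 4. Beyond the limit, with long target periods and small steps, the error can stay near $\gamma/(1-\gamma)$ forever on a deterministic MDP with rewards in $[-1,0]$. We then let $\beta$ vary within a period. If $\tau_n$ is the weight that the online table still places on the target, then $\beta_n=1/(1-\tau_n)$ is the only choice that is unbiased among tied terminal actions with Gaussian rewards and full-batch updates. This \emph{calibrated} rule converges at every discount, provided the total step size per period is bounded away from zero. No larger multiple of it has this property, at any period length.
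\end{abstract}

\section{Introduction}

Q-learning bootstraps from the largest of several noisy action values, and therefore tends to overestimate \citep{TS93,H10}. The usual remedy is to select the next action with one estimate and evaluate it with another. In a Deep Q Network (DQN) two estimates are already available: the online network $Q$ and the target network $Z$, which is a periodically refreshed copy of $Q$ \citep{M15}. Double DQN selects with $Q$ and evaluates with $Z$ \citep{HGS16}. The two are correlated, so part of the bias remains.

\citet{ZR21} proposed to go further. Their \emph{Self-correcting DQN} (ScDQN) selects with $Z+\beta(Q-Z)$, which gives DQN at $\beta=0$ and Double DQN at $\beta=1$. They recommend $\beta$ between 2 and 4, and ask how it should be chosen. Their convergence theorem concerns a different algorithm, whose correction is the difference of two consecutive iterates and vanishes with the step size. The correction in ScDQN spans a whole target period and need not be small.

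This paper determines how much self-correction is compatible with convergence. We work with lookup tables whose entries all have the same expected step size. Our main result is that ScDQN with constant $\beta$ converges on all finite Markov Decision Processes (MDPs), for all schedules of target copies, exactly when
\begin{equation}\label{eq:limit}
\beta\gamma(2-\gamma)\le1 .
\end{equation}
For $\beta=2,3,4$, the largest safe discounts are about $0.29$, $0.18$ and $0.13$. The transition is abrupt. For rewards in $[-1,0]$, the worst long-run error jumps from zero to at least $\gamma/(1-\gamma)$.

Our second result gives a principled choice of $\beta$. Suppose that the online table currently places weight $\tau_n$ on the target. Among terminal actions with full-batch updates, $\beta_n=1/(1-\tau_n)$ makes selection independent of evaluation, and so removes the overestimation. These coefficients are at least one, and are very large early in a period. Nevertheless, if the total step size per period is bounded away from zero, the algorithm converges at every discount. Multiplying the coefficients by any $b>1$ destroys this guarantee. The point at which overestimation disappears is thus also the point beyond which convergence can fail.

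\paragraph{Related work.}
Convergence of Q-learning rests on the contraction of the Bellman operator \citep{T94,JJS94}. For frozen targets with $\beta=0$, the same property gives finite-time bounds \citep{LH20}, which favor periods of growing length \citep{W26,Wi26}. \citet{W26} mention the combination with double estimators as a topic for further study. Once $\beta>0$, the regression target moves with the online table, and these arguments no longer apply. A recent analysis of Double DQN keeps the number of steps per period fixed and shows that the two networks merge asymptotically \citep{Need26}. We allow them to stay apart. \citet{NWM25} observe empirically that selecting with a changing network can be less stable.

\citet{R21} show that persistent approximation noise can create non-optimal fixed points for Double Q-learning. Our counterexamples need no noise and, unlike that of \citet{B95}, no function approximation. They are closer in spirit to the cycles of asynchronous policy iteration \citep{WB93}, but need no adversarial order of updates. We know of no published convergence analysis of ScDQN.

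\paragraph{Paper organization.}
Section~\ref{sec:setting} defines the algorithm. Section~\ref{sec:bias} computes its one-step bias and introduces the calibrated rule. Section~\ref{sec:conv} states the convergence theorem, and Section~\ref{sec:counter} gives the counterexamples. Section~\ref{sec:end} discusses what remains open. Proofs are in the Appendices.

\section{Markov Decision Problems and Self-correcting DQN}
\label{sec:setting}

Consider an MDP with a finite set $\X$ of state--action pairs, bounded random rewards with means $r(s,a)$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The probabilities $P_{ss'}(a)$ may sum to less than one, the remainder being the probability of termination. For a function $v$ of the state, let
\[
F(v)(s,a)=r(s,a)+\gamma\sum_{s'}P_{ss'}(a)v(s').
\]
The optimal values satisfy $Q^*=F(V^*)$ and $V^*(s)=\max_aQ^*(s,a)$. All norms are maximum norms.

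Algorithm~\ref{alg} is ScDQN with tables in place of networks. We call $Q_n^\beta(s,a)$ the \emph{score} of action $a$, and $u_n(s)$ the \emph{output} of state $s$. Ties are broken by a fixed order, and the output at termination is zero.

\begin{algorithm}[ht]
\textbf{Parameters:} initial table $Q_0$, steps $\alpha_n$, coefficients $\beta_n\ge0$, copy times $0=n_0<n_1<\cdots$.\\
\textbf{For each period $k$ and each step $n_k\le n<n_{k+1}$:}\\
(1) Put $Z_n=Q_{n_k}$ and $Q_n^\beta=Z_n+\beta_n(Q_n-Z_n)$.\\
(2) Put $\hat a_n(s)=\arg\max_aQ_n^\beta(s,a)$ and $u_n(s)=Z_n(s,\hat a_n(s))$.\\
(3) Draw a minibatch $B_n\subseteq\X$. For each $x\in B_n$, sample a fresh reward $R$ and next state $s'$, and set
\[
Q_{n+1}(x)=Q_n(x)+\frac{\alpha_n}{\mu(x)}\big[R+\gamma u_n(s')-Q_n(x)\big].
\]
(4) Leave the other entries unchanged.
\caption{Tabular Self-correcting DQN.}
\label{alg}
\end{algorithm}

We make two standing assumptions.
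\begin{itemize}
\item[(A1)] $B_n$ is independent of the past and contains each pair $x$ with probability $\mu(x)>0$.
\item[(A2)] The parameters are deterministic, $0<\alpha_n\le\min_x\mu(x)$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{itemize}
Division by $\mu(x)$ gives every entry the same expected step $\alpha_n$. Under uniform replay it only rescales the step size. The case $B_n=\X$ is called \emph{full-batch}.

The \emph{length} of period $k$ is
\[
L_k=\sum_{n_k\le n<n_{k+1}}\alpha_n .
\]
It measures how much the online table learns between two copies. A run with constant step $\alpha$ and $K$ steps per period has $L_k=\alpha K$, which does not tend to zero. We therefore keep $L_k$ as a free parameter while the steps decrease.

\section{The bias of the selected target}
\label{sec:bias}

\paragraph{The retained weight.}
For $n_k\le n<n_{k+1}$, define $\tau_n=\prod_{i=n_k}^{n-1}(1-\alpha_i)$. With full-batch updates and $n>n_k$,
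\begin{equation}\label{eq:split}
Q_n=\tau_nZ_n+(1-\tau_n)Y_n,\qquad Q_n^\beta=(1-b_n)Z_n+b_nY_n,\qquad b_n=\beta_n(1-\tau_n),
\end{equation}
where $Y_n$ is a weighted average of the regression targets sampled in the current period. This is the decomposition behind Lemma~1 of \citet{ZR21}. Here its weight $\tau_n$ is known, and it changes at every step.

\begin{lemma}\label{lem:bias}
Use full-batch updates. Let $s$ be a state whose $A\ge2$ actions all terminate, with independent integrable rewards, and let $Q_0(s,\cdot)$ be constant. Suppose that $k\ge1$ and $n_k<n<n_{k+1}$.
\begin{itemize}
\item[(a)] If $b_n=1$, then $\E[u_n(s)]\le\max_a\E[Z_n(s,a)]$, with equality when the mean rewards are equal.
\item[(b)] If the rewards have a common nondegenerate Gaussian law, then $\E[u_n(s)]-\max_a\E[Z_n(s,a)]$ has the same sign as $1-b_n$. In particular, it vanishes only for $b_n=1$.
\end{itemize}
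\end{lemma}

\paragraph{The calibrated rule.}
No constant $\beta$ keeps $b_n=1$ while $\tau_n$ decreases. This suggests the \emph{scaled rule}
\begin{equation}\label{eq:scaled}
\beta_n=\frac{b}{1-\tau_n},\qquad b\ge0,
\end{equation}
which we call \emph{calibrated} when $b=1$. At the first step of a period the two tables agree, and the score is $Z_n$. The normalization resembles the start-up correction of Adam \citep{KB15} and needs one extra scalar of memory. In the setting of Lemma~\ref{lem:bias}, the calibrated rule is an exact double estimator in the sense of \citet{H10}, although only one table is trained. Like other double estimators, it can underestimate when the means differ.

\section{Convergence of Self-correcting DQN}
\label{sec:conv}

\begin{theorem}\label{thm:conv}
Assume (A1) and (A2). On every finite MDP and from every initial table, $Q_n\to Q^*$ with probability one in each of the following cases:
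\begin{itemize}
\item[(a)] $\beta_n=\beta$ is constant and $\beta\bar p\,\gamma(2-\gamma)\le1$, where $\bar p=\limsup_k(1-e^{-L_k})$;
\item[(b)] $\beta_n$ follows the scaled rule \eqref{eq:scaled} with $b\le1$, and $\inf_kL_k>0$.
\end{itemize}
\end{theorem}

The proof follows two quantities: the depth $M$ to which values are underestimated, and the amount $D$ by which a value can rise in one period. Take $\bar p=1$ and $\beta\ge1$. An action with a low target value can be selected because its own value is rising, or because that of a better action is falling. This leads to
\[
M\le\gamma\beta(M+D),\qquad D\le\gamma\big[\beta D+(\beta-1)M\big].
\]
The matrix of this system has spectral radius $\gamma(\beta+\sqrt{\beta(\beta-1)})$, which is at most one exactly when \eqref{eq:limit} holds. The second inequality is the difficult one, because the selections may change many times within a period. The case of equality in \eqref{eq:limit} also needs a strict form of the first.

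\paragraph{Remarks.}
With a fixed number of steps per period, $\bar p=0$ and every constant $\beta$ converges. This parallels Theorem~1 of \citet{ZR21}, and holds because the correction disappears. More generally, $\beta\bar p\le1$ suffices at every discount. This is the range in which, asymptotically, $b_n\le1$ throughout the period.

\section{Counterexamples}
\label{sec:counter}

\paragraph{Long periods.}
The first example shows that \eqref{eq:limit} cannot be relaxed for any $\gamma$.

\begin{theorem}\label{thm:ring}
Let $\beta$ be constant with $\beta\gamma(2-\gamma)>1$. There are a deterministic MDP with rewards in $[-1,0]$ and at most two actions per state, and an initial table with entries in $[-H,0]$, with the following property. For every $\varepsilon>0$ and every $\mu$ there are $T_0$ and $C$ such that, under (A1), (A2) and $\inf_kL_k\ge T_0$, with probability at least $1-C\sum_n\alpha_n^2$,
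\[
\|Z_n-Q^*\|\ge\gamma H-\varepsilon\qquad\text{for all }n\ge n_1,
\]
and the greedy policy of $Z_n$ loses $\gamma H/2$ at the start state in infinitely many periods.
\end{theorem}

Since $Z_n$ is a past value of the online table, Theorems~\ref{thm:conv} and~\ref{thm:ring} give our main result.

\begin{corollary}\label{cor:main}
Fix $\gamma\in(0,1)$ and a constant $\beta\ge0$. Algorithm~\ref{alg} converges to $Q^*$ with probability one for all finite MDPs, initial tables, minibatch laws, steps and copy times satisfying (A1) and (A2) if and only if $\beta\gamma(2-\gamma)\le1$.
\end{corollary}

The example is a ring of $N$ columns of states $(c,j)$, where $c\in\mathbb Z/N\mathbb Z$ and $0\le j\le J$. Put
\[
h_j=\gamma^{1-j/J},\qquad\Delta_j=h_j-\gamma,\qquad\rho=\gamma^{1+1/J}.
\]
The base state $(c,0)$ has one action, which leads to $(c-1,J)$ with reward $0$. A state $(c,j)$ with $j\ge1$ has two:
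\begin{center}
\emph{down} leads to $(c,j-1)$ with reward $0$;\qquad \emph{side} leads to $(c-1,J)$ with reward $-H\Delta_j$.
\end{center}
We choose $J\ge1$ and then $N\ge2$ so that
\begin{equation}\label{eq:fire}
\beta\big[\rho+\gamma(1-\rho)\big]-(\beta-1)\rho^N>1 .
\end{equation}
This is possible because $\rho\to\gamma$ as $J\to\infty$.

Although $V^*=0$ on the ring, a wave of underestimation travels around it. While one column recovers, extrapolation makes \emph{side} look attractive in the next column. That column selects \emph{side} and inherits the stale low value. For $\gamma=0.99$ and $\beta\in\{2,3,4\}$, condition \eqref{eq:fire} holds with $J=1$ and $N=2$, so four states suffice for non-convergence.

\paragraph{Remarks.}
First, decreasing steps are not essential. With full-batch updates on this MDP, the same proof gives certain failure for every small enough constant step $\alpha$ and every fixed period of $K\ge T_0/\alpha$ steps. Second, the initial table depends only on the state. Potential-based reward shaping \citep{Wie03} therefore gives a non-convergent example started from $Q_0=0$, with a different reward range.

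\paragraph{Periods of any length.}
The second example prescribes the period length, which may be arbitrarily small.

\begin{theorem}\label{thm:short}
Fix $T>0$, put $\tau=e^{-T}$, and end each period as soon as its length reaches $T$. Suppose that either
\begin{itemize}
\item[(a)] $\beta_n$ follows the scaled rule \eqref{eq:scaled} with $b\gamma>1$, or
\item[(b)] $\beta_n=\beta$ is constant with $\beta\gamma>(1+\sqrt\tau)/(1-\sqrt\tau)$.
\end{itemize}
Then there are a finite MDP and an initial table such that, under (A1) and (A2), $\inf_n\|Z_n-Q^*\|>0$ with probability at least $1-C\sum_n\alpha_n^2$. The constant $C$ does not depend on the steps.
\end{theorem}

\begin{corollary}\label{cor:cal}
Fix any $T>0$ and use the periods of Theorem~\ref{thm:short}. Under (A1) and (A2), the scaled rule is guaranteed to converge to $Q^*$ on all finite MDPs, at all discounts, if and only if $b\le1$. The calibrated rule is the only scaled rule that has this guarantee and does not overestimate in the setting of Lemma~\ref{lem:bias}.
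\end{corollary}

For constant $\beta$, the thresholds in Theorems~\ref{thm:conv}(a) and~\ref{thm:short}(b) differ by the factor $(2-\gamma)(1+\sqrt\tau)^2<8$, for all $\gamma$ and $T$. For example, $\beta=3$ with $\gamma=0.99$ is safe when $T\le0.40$ and can fail when $T\ge1.41$.

\section{Conclusion and Discussion}
\label{sec:end}

For tables with equal expected steps, constant self-correction is safe under all target schedules exactly when $\beta\gamma(2-\gamma)\le1$. At common discounts this leaves almost no room beyond Double DQN. There is much more room early in a period, while the online table still resembles the target. The calibrated rule uses it to remove the one-step overestimation of Lemma~\ref{lem:bias} while keeping convergence.

The counterexamples are worst cases and do not contradict the Atari results of \citet{ZR21}. Three questions remain open. (1) For constant $\beta$ and a fixed finite period length, we locate the threshold only within a factor of eight. (2) Lemma~\ref{lem:bias} concerns terminal actions, and bootstrapping creates further correlations that it does not measure. (3) Theorem~\ref{thm:conv} makes no claim about unequal expected steps or about neural networks, where $\tau_n$ would have to be estimated.

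\appendix
\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The vectors $Z_n(s,\cdot)$ and $Y_n(s,\cdot)$ in \eqref{eq:split} depend on disjoint sets of rewards, so they are independent. If $b_n=1$, the selected action is a function of $Y_n(s,\cdot)$. Hence $\E[u_n(s)]=\sum_a\Pr(\hat a_n(s)=a)\E[Z_n(s,a)]$, which gives (a).

In (b), the pairs $(Z_n(s,a),Q_n^\beta(s,a))$ are Gaussian, independent and identically distributed over $a$. Let $\sigma_Z^2,\sigma_Y^2>0$ be the variances of $Z_n(s,a)$ and $Y_n(s,a)$. Regress $Z_n(s,a)$ on its score. The residuals are independent of all scores, so
\[
\E[u_n(s)]-\E[Z_n(s,a)]=\nu_A\,\frac{(1-b_n)\sigma_Z^2}{\sqrt{(1-b_n)^2\sigma_Z^2+b_n^2\sigma_Y^2}},
\]
where $\nu_A>0$ is the expected maximum of $A$ independent standard normal variables.
\end{proof}

The remaining proofs use the continuous clock of stochastic approximation \citep{Bo08}. Let $t_n=\sum_{i<n}\alpha_i$, and put $Q(t)=Q_n$ and $u(t)=u_n$ for $t_n\le t<t_{n+1}$. Every update is a convex combination, so all tables and outputs are bounded by the larger of $\|Q_0\|$ and $H$ times the reward bound. Define $q$ and $v$ by
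\[
\dot q=F(u)-q,\quad q(0)=Q_0,\qquad\qquad\dot v=u-v,
\]
where $v(0)$ can be chosen freely. Since $F$ is affine,
\begin{equation}\label{eq:qv}
q(t)=F(v(t))+e^{-t}\big[Q_0-F(v(0))\big].
\end{equation}
Also, if $t$ lies in step $n$ of period $k$, then $|e^{-\alpha}-(1-\alpha)|\le\alpha^2$ gives
\begin{equation}\label{eq:tau}
\big|\tau_n-e^{-(t-t_{n_k})}\big|\le\alpha_n+\sum_{i\ge n_k}\alpha_i^2 .
\end{equation}

\begin{lemma}\label{lem:noise}
With probability one, $Q(t)-q(t)\to0$. Moreover,
\[
\Pr\Big(\sup_t\|Q(t)-q(t)\|>\zeta\Big)\le C\zeta^{-2}\sum_n\alpha_n^2,
\]
where $C$ depends only on the MDP, $Q_0$ and $\mu$.
\end{lemma}

\begin{proof}
By (A1), $Q_{n+1}=Q_n+\alpha_n[F(u_n)-Q_n+\xi_n]$ with bounded martingale differences $\xi_n$. Thus $Q(t)=Q_0+\int_0^t[F(u)-Q]+\Xi(t)$, where $\Xi(t)=\sum_{i<n}\alpha_i\xi_i+O(\alpha_n)$ on $[t_n,t_{n+1})$. Subtracting the equation for $q$ and solving,
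\[
Q(t)-q(t)=\Xi(t)-\int_0^te^{-(t-t')}\Xi(t')\,dt'.
\]
By (A2), $\Xi(t)$ converges almost surely, so the right side tends to zero. Its norm is at most $2\sup_t\|\Xi(t)\|$, and Doob's inequality gives the probability bound.
\end{proof}

The next lemma bounds the total loss from a changing selection by the \emph{final} decline of the action it is compared with. It starts from the envelope argument used for fictitious play \citep{Ha98}.

\begin{lemma}\label{lem:leader}
Let $0\le y_0<y_1\le1$ and $0<\zeta\le1$. For finitely many actions $a$, let $|z_a|\le C$, and let $c_a$ be nondecreasing and $C$-Lipschitz on $[y_0,y_1]$ with $c_a(y_0)=0$. Suppose that the measurable selection $\pi(y)$ maximizes $yz_a-c_a(y)$ up to $\zeta$. Then, for every $a$,
\[
\int_{y_0}^{y_1}\big(z_a-z_{\pi(y)}\big)\,dy\le\Big(1-\frac{y_0}{y_1}\Big)\big(c_a(y_1)+C'\sqrt\zeta\big),
\]
where $C'$ depends only on $C$.
\end{lemma}

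\begin{proof}
Subtract a common constant from the $z$'s so that $z_a=0$. Extend each $c_{a'}$ by zero to the left of $y_0$, and let $\phi(y)=\max_{a'}[yz_{a'}-c_{a'}(y)]$. This function is $3C$-Lipschitz. Since the $c$'s are nondecreasing,
\[
\phi(y-\sqrt\zeta)\ge(y-\sqrt\zeta)z_{\pi(y)}-c_{\pi(y)}(y)\ge\phi(y)-\zeta-\sqrt\zeta\,z_{\pi(y)} .
\]
Divide by $\sqrt\zeta$ and integrate from $y$ to $y_1$. This gives $\int_y^{y_1}z_\pi\ge\phi(y_1)-\phi(y)-O(\sqrt\zeta)$. Since $\phi(y_1)\ge-c_a(y_1)$, a suitable $C'$ gives
\[
W(y):=c_a(y_1)+C'\sqrt\zeta+\int_y^{y_1}z_\pi\ \ge\ \zeta-\phi(y)\ \ge\ -yz_{\pi(y)} .
\]
The last inequality uses $c_{\pi(y)}(y)\ge0$. The right side equals $yW'(y)$ almost everywhere, so $W(y)/y$ is nonincreasing. Therefore $W(y_0)\ge(y_0/y_1)W(y_1)$, by continuity if $y_0=0$. The integral in the statement equals $W(y_1)-W(y_0)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
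Take $v(0)=0$ and fix a sample path on which $Q-q\to0$. We write $o(1)$ for terms that vanish as $k\to\infty$, uniformly over period $k$. Let $w_k$ be the value of $v$ at the start of that period. By \eqref{eq:qv}, $Q=F(v)+o(1)$ and $Z=F(w_k)+o(1)$. Define
\begin{gather*}
G_k(s)=\max_aF(w_k)(s,a)-w_k(s),\qquad g=\limsup_k\max_sG_k(s)^+,\\
D=\gamma g,\qquad M=\gamma\limsup_t\max_s\big(V^*(s)-u(t,s)\big)^+ .
\end{gather*}

\emph{Step 1: overestimation vanishes.}
Let $U=\limsup_t\max_s(u(t,s)-V^*(s))^+$. Since $v$ averages $u$, we have $v\le V^*+U+o(1)$. Every output is an entry of $Z$, so $U\le\gamma U$ and $U=0$. Consequently $v\le V^*+o(1)$, and both $F(u)$ and $F(v)$ lie between $Q^*-M-o(1)$ and $Q^*+o(1)$.

\emph{Step 2: an identity for the residual.}
Measure $t$ from the start of period $k$. In this period $u\le w_k+g+o(1)$. Hence there are numbers $D_k\to D$ with $F(u(t))\le F(w_k)+D_k$. Fix a state $s$, put $z_a=F(w_k)(s,a)$, and define the nondecreasing functions
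\[
d_a(t)=\int_0^te^{t'}\big[z_a+D_k-F(u(t'))(s,a)\big]\,dt'.
\]
Solving the equation for $v$ gives
\begin{equation}\label{eq:online}
F(v(t))(s,a)=z_a+(1-e^{-t})D_k-e^{-t}d_a(t).
\end{equation}
For $0<L\le L_k$, put
\[
p=1-e^{-L},\qquad\delta_a=e^{-L}d_a(L),\qquad\Lambda_a=\int_0^Le^{t-L}\big[z_a-u(t,s)\big]\,dt .
\]
By Step 1, $0\le\delta_a\le p(D+M+o(1))$. Since $v(L,s)=(1-p)w_k(s)+pz_a-\Lambda_a$,
\begin{equation}\label{eq:residual}
F(v(L))(s,a)-v(L,s)=(1-p)\big(z_a-w_k(s)\big)+pD_k+\Lambda_a-\delta_a .
\end{equation}

\emph{Step 3: proof of (b).}
The selected action maximizes $(1-\tau_n)Z+b(Q-Z)$. By \eqref{eq:tau} and \eqref{eq:online}, it maximizes $(1-e^{-t})z_a-be^{-t}d_a(t)$ up to $o(1)$. Multiply by $e^{t-L}\le1$ and apply Lemma~\ref{lem:leader} with
\[
y=e^{t-L}-e^{-L}\in[0,p],\qquad c_a=be^{-L}d_a .
\]
The derivatives $dc_a/dy$ are bounded uniformly in $k$ and $L$. We obtain $\Lambda_a\le b\delta_a+o(1)\le\delta_a+o(1)$. Thus \eqref{eq:residual} gives
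\begin{equation}\label{eq:calres}
\max_aF(v(L))(s,a)-v(L,s)\le(1-p)G_k(s)+pD+o(1).
\end{equation}
For $L=L_k$ the left side is $G_{k+1}(s)$, and $p$ is bounded away from zero. Hence $g\le D=\gamma g$, so $g=0$.

Now \eqref{eq:calres}, for arbitrary $L$, shows that $\max_aF(v)(\cdot,a)\le v+o(1)$ at all times. The Bellman operator is a monotone contraction, so $v\ge V^*-o(1)$. With Step 1, this gives $v\to V^*$ and $Q\to Q^*$.

\emph{Step 4: the bound on $D$ in case (a).}
Put $\bar b=\max\{1,\beta\bar p\}$. Then $\bar b\gamma(2-\gamma)\le1$, and so $\bar b\gamma<1$. By \eqref{eq:online}, the selected action maximizes $z_a-\beta e^{-t}d_a(t)$ up to $o(1)$. Take $L=L_k$ and apply Lemma~\ref{lem:leader} with
\[
y=e^{t-L}\in[1-p,1],\qquad c_a=\beta e^{-L}d_a .
\]
This gives $\Lambda_a\le p(\beta\delta_a+o(1))$. The error carries the factor $p$, so short periods cause no difficulty. By \eqref{eq:residual},
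\[
G_{k+1}(s)\le e^{-L_k}G_k(s)+(1-e^{-L_k})\big[D+(\bar b-1)(D+M)+o(1)\big].
\]
Since $\sum_kL_k=\infty$, we get $g\le\bar bD+(\bar b-1)M$, that is, $(1-\bar b\gamma)D\le\gamma(\bar b-1)M$. The inequality $\bar b\gamma(2-\gamma)\le1$ is equivalent to $\gamma(\bar b-1)\le(1-\gamma)(1-\bar b\gamma)$. Therefore
\begin{equation}\label{eq:DM}
D\le(1-\gamma)M .
\end{equation}

\emph{Step 5: the bound on $M$ in case (a).}
Consider a step that starts at time $t$ of period $k$. Let $m$ be the largest value of $(V^*-u)^+$ over all states and all earlier steps of this period, with $m=0$ at the first step. Put $\theta=\beta(1-e^{-t})\le\bar b+o(1)$. An optimal action $a^*$ at $s$ has score at least
\[
(1-\theta)z_{a^*}+\theta\big(V^*(s)-\gamma m\big)-o(1)\ \ge\ V^*(s)-\max\{M,\bar b\gamma m\}-o(1).
\]
Here we used the lower bound on $z_{a^*}$ from Step 1 when $\theta\le1$, and the upper bound when $\theta>1$. By \eqref{eq:online}, the selected action has score at most $u(t,s)+\bar bD+o(1)$. Hence
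\[
V^*(s)-u(t,s)\le f(m)+o(1),\qquad f(m):=\max\{M,\bar b\gamma m\}+\bar bD .
\]
The target table is frozen, so $V^*(s)-u(t,s)$ takes at most $|\X|$ values during the period. The running maximum $m$ therefore increases at most $|\X|$ times. Since $f$ is nondecreasing and Lipschitz, it follows that $M\le\gamma f^{|\X|}(0)$, where the exponent denotes iteration.

Suppose that $M>0$. If $\gamma m<M$, then \eqref{eq:DM} gives
\[
\gamma f(m)\le\max\{\gamma M,\ \bar b\gamma\cdot\gamma m\}+\bar b\gamma(1-\gamma)M<M .
\]
For the first term of the maximum this uses $\bar b\gamma<1$, and for the second it uses $\bar b\gamma(2-\gamma)\le1$. By induction $\gamma f^{|\X|}(0)<M$, a contradiction. Thus $M=0$, and Step 1 gives $Q\to Q^*$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
We use the ring of Section~\ref{sec:counter}. Say that a value $-Hx$ has \emph{depth} $x$, so that the action whose score has the smaller depth is selected. Note that
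\[
h_0=\gamma,\qquad h_J=1,\qquad\gamma h_{j-1}=\rho h_j,\qquad0<\Delta_j\le1-\gamma\quad(j\ge1).
\]
By Lemma~\ref{lem:noise}, it suffices to argue on the event $\sup_t\|Q-q\|\le\zeta$, for a small fixed $\zeta$.

\emph{The ideal orbit.}
In period $k$, column $c$ has \emph{age} $i=(k-c)\bmod N$. The ideal selection is \emph{side} in the column of age $0$ and \emph{down} elsewhere. The ideal output of $(c,j)$ has depth $h_j\rho^i$.

Apply $F$ to the ideal outputs of period $k-1$ to obtain the ideal targets of period $k$. In a column of age $i$, their depths are
\[
\text{base: }\gamma\rho^i,\qquad\text{side: }\Delta_j+\gamma\rho^i,\qquad
\text{down: }\begin{cases}h_j\rho^i,&i\ge1,\\h_j\rho^N,&i=0.\end{cases}
\]
Thus the ideal selections reproduce the ideal outputs. Let $Q_0(s,\cdot)$ equal the ideal output of $s$ in period $0$. The outputs in that period are then ideal, whatever is selected.

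\emph{The selections settle.}
We first compute with ideal targets and with the limiting online values. The base states have one action, so their outputs are ideal from the start of the period.

Consider a column of age $i\ge1$. The top state of the preceding column outputs depth at least $\rho^{i+1}$, whichever action it selects. So the online depth of \emph{side} at level $j$ becomes at least $\Delta_j+\gamma\rho^{i+1}$. Once level $j-1$ has its ideal output, the online depth of \emph{down} at level $j$ tends to $h_j\rho^{i+1}$. With $\omega=1-\beta(1-\rho)<1$, the score depth of \emph{side} then exceeds that of \emph{down} by at least
\[
\Delta_j+\gamma\rho^i\omega-h_j\rho^i\omega=\Delta_j(1-\omega\rho^i)>0 .
\]
By induction on $j$, all these columns settle on \emph{down}.

Now consider the column of age $0$. The preceding column has age $1$, and its top state has settled at depth $\rho$. So \emph{side} has score depth $h_j-\beta\gamma(1-\rho)$. Once level $j-1$ outputs depth $h_{j-1}$, \emph{down} has score depth $\beta\rho h_j-(\beta-1)\rho^Nh_j$. Since $h_j\le1$, the latter exceeds the former by at least
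\[
h_j\Big(\beta\big[\rho+\gamma(1-\rho)\big]-(\beta-1)\rho^N-1\Big),
\]
which is positive by \eqref{eq:fire}. By induction on $j$, this column settles on \emph{side}.

\emph{Errors do not accumulate.}
The two inductions have $2J$ stages in total and use finitely many strict inequalities. At each stage $q$ approaches the stated limit or bound exponentially fast. Hence there are $\varepsilon_0>0$ and $T_1<\infty$ with the following property. If $\zeta\le\varepsilon_0$ and the target of period $k$ is within $e_k\le\varepsilon_0$ of the ideal one, then all selections are ideal from time $T_1$ to the end of the period. The outputs are then within $e_k$ of ideal, so
\[
e_{k+1}\le\gamma e_k+He^{-(L_k-T_1)}+\zeta,\qquad e_1\le He^{-L_0}+\zeta .
\]
We may assume $\varepsilon\le\min\{\varepsilon_0,\gamma H/8\}$. For large $T_0$ and small $\zeta$, induction gives $e_k\le\varepsilon$ for all $k\ge1$. In the column of age $0$, the top \emph{side} entry has ideal target $-H$, while its optimal value is $-1$. This proves the error bound, because $H-1=\gamma H$.

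Finally, add an absorbing state with reward $-1/2$ per step, initialized at its true value $-H/2$. Add a start state, initialized at $0$, with two actions of reward $0$. One leads to $(0,J)$ and the other to the absorbing state. Neither new state affects the ring. The two actions have optimal values $0$ and $-\gamma H/2$. Once in every $N$ periods their target values are within $\varepsilon$ of $-\gamma H$ and $-\gamma H/2$. The greedy policy then takes the second action and loses $\gamma H/2$.
\end{proof}

With full-batch updates on this deterministic MDP, $\xi_n=0$ in the proof of Lemma~\ref{lem:noise}. A constant step $\alpha$ then gives $\sup_t\|Q-q\|=O(\alpha)$, which justifies the first remark after the example.

\section*{Appendix C}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Take $N$ states and a number $\gamma'\in(0,\gamma]$, both chosen below. State $i$ has an action \emph{exit}, which terminates with reward $0$. For each $j\ne i$ it has an action \emph{move to $j$}, with reward $-1$, which leads to $j$ with probability $\gamma'/\gamma$ and otherwise terminates. Then $V^*=0$, and every move has optimal value $-1$.

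We start from $Q_0=F(v(0))$ with $v(0)\le0$, and write $x(t)=-v(t)$. Exit entries stay at zero, and all outputs are nonpositive. By Lemma~\ref{lem:noise}, after enlarging $C$, we may assume that $\|Q-q\|$, $|L_k-T|$ and the error in \eqref{eq:tau} are always at most a small fixed $\zeta$. In this proof $o(1)$ refers to $\zeta\to0$. By \eqref{eq:qv}, every move to $j$ has online value $-1-\gamma'x_j(t)+O(\zeta)$.

\emph{The period map.}
Put $\kappa_N=(1-\tau^{N-1})/(1-\tau^N)$, which is below one and tends to one. In each case we shall find a smooth function $\Phi$ and a number $X>0$ with
\[
X=\kappa_N\Phi(X),\qquad0<\Phi'(X)<1 .
\]
Define the ideal values
\[
x^{(i)}=\tau^{i+1}X+(1-\tau^i)\Phi(X),\qquad0\le i<N .
\]
They increase strictly from $\tau X$ to $x^{(N-1)}=X$. We use them as $x(0)$.

Suppose that a period starts with $x$ within a small $\varepsilon$ of a permutation of the ideal vector. Let $\ell$ be the state with the largest coordinate. We shall show that the period ends with
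\begin{equation}\label{eq:map}
x_\ell^{\rm new}=\tau x_\ell+o(1),\qquad x_j^{\rm new}=\tau x_j+(1-\tau)\Phi(x_\ell)+o(1)\quad(j\ne\ell).
\end{equation}
Without the error terms, this map permutes the ideal values cyclically and is a contraction near them. For small $\zeta$, the vector $x$ therefore stays within $\varepsilon$ of the ideal orbit at every copy time. Every move then has target value at most $-1-\gamma'(\tau X-\varepsilon)+\zeta$, which proves the theorem.

It remains to find $\Phi$ and $X$ and to verify \eqref{eq:map}. Below, $t$ is measured from the start of the period and $x_j=x_j(0)$.

\emph{Case (a).}
Let $\Phi(x)=1+\gamma'x$, so that $X=\kappa_N/(1-\gamma'\kappa_N)$. Choose $N\ge2$ with $b\gamma\kappa_N>1$. At $\gamma'=1/(b\kappa_N)$ we have $(b-1)\gamma'X=1$. A slightly larger $\gamma'\le\gamma$ therefore satisfies
\begin{equation}\label{eq:sep}
(b-1)\gamma'x^{(N-2)}<1<(b-1)\gamma'X .
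\end{equation}
Let $\bar u_j(t)$ be the average output of $j$ over $[0,t]$, with weight proportional to $e^{t'}$ at time $t'$. For $t\ge\zeta^{1/3}$, the score of a move to $j$ is
\[
(b-1)\gamma'x_j-1+b\gamma'\bar u_j(t)+o(1).
\]
For $j\ne\ell$ this is negative, by \eqref{eq:sep} and $\bar u_j\le0$. So $\ell$ exits from time $\zeta^{1/3}$ on, and $\bar u_\ell(t)=o(1)$ for $t\ge\zeta^{1/6}$. From then on, moves to $\ell$ have positive score. Every other state selects this move and outputs $-\Phi(x_\ell)+o(1)$. Integrating $\dot v=u-v$ gives \eqref{eq:map}.

\emph{Case (b).}
Let $\gamma'=\gamma$. For $x>1/(\gamma(\beta-1))$, define
\[
\sigma(x)=1-\frac{1+\gamma x}{\beta\gamma x},\qquad\Phi(x)=(1+\gamma x)\,\frac{1-\tau/\sigma(x)}{1-\tau}.
\]
As $x$ grows, $\sigma$ increases from $0$ to $1-1/\beta$, and the hypothesis implies $\sqrt\tau<1-1/\beta$. We have
\[
\frac{\Phi(x)}x=\frac{\beta\gamma(1-\sigma)(1-\tau/\sigma)}{1-\tau}.
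\]
This ratio exceeds one at $\sigma=\sqrt\tau$, by hypothesis. It has a negative derivative for $\sigma>\sqrt\tau$, and its limit as $\sigma\to1-1/\beta$ is below one. So it crosses one at a point $x^*$ with $\sigma(x^*)>\sqrt\tau$ and $0<\Phi'(x^*)<1$. For large $N$ there is a solution $X$ of $X=\kappa_N\Phi(X)$ close to $x^*$, with the same two properties. It also satisfies $X<\Phi(X)<1+\gamma X$.

Put $t^*=-\ln\sigma(x_\ell)<T$. Since outputs are nonpositive, $x_j(t)\ge e^{-t}x_j$. Up to $O(\zeta)$, the score of a move to $j$ is therefore
\[
-1-\gamma x_j+\beta\gamma\big(x_j-x_j(t)\big)\ \le\ -1+\gamma x_j\big(\beta(1-e^{-t})-1\big),
\]
with equality as long as $j$ has only exited. The right side has a positive derivative in $t$ and equals $-1+x_j/x_\ell$ at $t^*$. For $j\ne\ell$, this value is negative by a fixed margin.

It follows that all states exit until time $t^*-o(1)$. At time $t^*+o(1)$, state $\ell$ has only exited, moves to $\ell$ have positive score, and all other moves have negative score. This configuration persists. Indeed, while it holds, the score of a move to $\ell$ increases, up to $O(\zeta)$. Each $j\ne\ell$ has the constant output $-(1+\gamma x_\ell)+O(\zeta)$. Since $x_j<x_\ell<1+\gamma x_\ell$, the coordinate $x_j(t)$ increases, and moves to $j$ keep a negative score. Integrating $\dot v=u-v$ gives $x_\ell^{\rm new}=\tau x_\ell+o(1)$ and
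\[
x_j^{\rm new}=\tau x_j+(1+\gamma x_\ell)\big(1-e^{-(T-t^*)}\big)+o(1)\qquad(j\ne\ell),
\]
which is \eqref{eq:map}.
\end{proof}

\end{document}
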